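# Clustering without a Preferred Point

Claude

*Autonomous unpublished manuscript*

**Summary.** Bayes factor clustering with proper priors usually depends on the point at which the priors are centred. We ask when this dependence can be removed exactly, assuming that clusters have independent proper priors which depend only on their sizes. For Gaussian linear models we find all such priors. Except for singletons in a saturated design, the cluster variance must be bounded, and the mean must be conditionally normal with covariance inversely proportional to cluster size. Some of these priors give closed-form separation measures. We then allow independent errors with any common density that is positive, bounded and continuous and whose characteristic function vanishes on no interval, and any design with no zero row. Translation invariance, with a non-degenerate prior at some cluster size of nine or more, is possible if and only if the errors are normal, or are log-gamma and the design has a freely varying constant block. With a fixed scale the bound nine becomes three, and a star–triangle identity shows that three is sharp.

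*Keywords*: Bayes factors, characterisation of distributions, clustering, invariance, separation measures, star–triangle relation.

## 1. Introduction

Ward's method and most other distance based algorithms return the same clusters when a fixed vector is added to every observation. Bayes factor selection over partitions, as in Heard et al. (2006), does not. A proper prior has to be centred somewhere, and the chosen partition depends on where. Smith et al. (2008) showed that making the conjugate hyperparameters proportional to cluster size turns the Bayes factor into a separation measure. This leaves the dependence on the centre in place, and they advised against these methods unless the application supplies a natural "preferred point".

In this paper we ask whether a preferred point is necessary. We keep the two features that make the method attractive: the priors are proper, and they are independent across clusters, so that a partition is scored one cluster at a time. As in the proportional model, a prior may depend on the size of its cluster. We find that the preferred point can be removed, but that doing so fixes much of the prior and nearly determines the error distribution.

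Section 2 describes the model. In section 3 we determine all priors that give translation invariant Bayes factors for Gaussian profiles. The $1/n$ scaling of the prior covariance in the proportional model turns out to be forced, while its dependence on the error variance has to be reversed. In section 4 we show, under regularity and non-degeneracy conditions, that the only other error law that can be used is the log-gamma, and we identify the designs for which it can. The longer proofs are in the appendix.

Proper priors have long been used to produce invariant tests. A normal prior whose variance makes up the difference between two sampling variances appears in Lehmann and Stein (1948). Kiefer and Schwartz (1965) built proper priors for many invariant multivariate tests in order to prove their admissibility, and Schwartz (1969, 1973) extended the method to exponential families and some related examples. The constructions below use their device. Our contribution is the converse, which to our knowledge is new: for partition models no other priors work in the Gaussian case, and only one other regular error law works at all. The normal and log-gamma laws are also the two exceptions in Ferguson's (1962) study of location families that are one-parameter exponential families. Here neither exponential structure nor differentiability of the density is assumed.

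## 2. Bayes Factors over Partitions

### 2.1. The profile model

Let $\mathcal V\subseteq\mathbb R^r$ be the column space of a known $r\times p$ design matrix $B$ of rank $p\ge1$. In a cluster with parameter $\theta=(\mu,\sigma)\in\Theta=\mathcal V\times(0,\infty)$, the profiles are independent with density

$$f_\theta(y)=\sigma^{-r}\prod_{t=1}^r f\{(y_t-\mu_t)/\sigma\},$$

where $f$ is a known positive continuous density. A *system* is a sequence $(\Pi_n)_{n\ge1}$ of probability distributions on $\Theta$. A cluster of $n$ profiles has marginal likelihood

$$m_n(y_1,\ldots,y_n)=\int\prod_{i=1}^n f_\theta(y_i)\,\Pi_n(d\theta),$$

and the marginal likelihood of a partition is the product of these over its clusters. The prior over partitions plays no part in what follows.

DEFINITION 1. *A system is* origin-free *if, for each $u\in\mathcal V$, adding $u$ to every profile leaves the Bayes factor between any two partitions of any finite set of units unchanged, for almost all data. It is* unit-free *if the same holds for multiplication of every profile by each $\tau>0$.*

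Every Bayes factor is built from the ratios $m_n(y_1,\ldots,y_n)/\prod_i m_1(y_i)$, which are themselves Bayes factors. So invariance under $y\mapsto\tau y+u$ means that, for every $n$ and almost all data,

$$\frac{m_n(\tau y_1+u,\ldots,\tau y_n+u)}{m_n(y_1,\ldots,y_n)}=\prod_{i=1}^n\frac{m_1(\tau y_i+u)}{m_1(y_i)}.\tag{1}$$

### 2.2. The preferred point of the proportional model

Here and in section 3, $f$ is standard normal. Use orthonormal coordinates $y=(x,z)$, with $x\in\mathcal V\cong\mathbb R^p$ and $z\in\mathcal V^\perp$. A cluster of size $n$ has sufficient statistics

$$\bar x=n^{-1}\sum_i x_i,\qquad W=\sum_i|y_i|^2-n|\bar x|^2.$$

Put $k_n=(nr-p)/2$. Given $\theta$, the two statistics are independent, $\bar x\sim N(\mu,\sigma^2I/n)$, and $W/(2\sigma^2)$ is gamma with shape $k_n$.

The proportional model of Smith et al. (2008), with hyperparameters $\breve a,\breve b,\breve g>0$, has

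$$m_n\propto\Big(2\breve b+\frac Wn+\frac{\breve g}{1+\breve g}|\bar x|^2\Big)^{-n(\breve a+r/2)},\tag{2}$$

with a constant depending on $n$ but not on the data. Add $u$ to every profile and let $|u|\to\infty$. The last term then dominates in every cluster, and each Bayes factor converges to a limit determined by the cluster sizes. Far from its preferred point, the model therefore ignores the data.

## 3. Origin-free Priors for Gaussian Profiles

### 3.1. All origin-free systems

THEOREM 1. *For standard normal errors, a system is origin-free if and only if there are $\mu_0\in\mathbb R^p$ and a positive definite matrix $\Sigma$ with the following properties.*

*(a) For every $n$ with $nr>p$, under $\Pi_n$ the variance $\sigma^2$ is almost surely at most the smallest eigenvalue of $\Sigma$, and*

$$\mu\mid\sigma\sim N\{\mu_0,\;(\Sigma-\sigma^2I)/n\}.\tag{3}$$

*(b) If $r=p$, then $m_1$ is the $N(\mu_0,\Sigma)$ density.*

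*The marginal laws of $\sigma$ in (a) are otherwise arbitrary and may vary with $n$. No Bayes factor depends on $\mu_0$.*

The proof is in Appendix A.1. For these systems

$$m_n=|2\pi\Sigma|^{-1/2}\exp\{-\tfrac n2(\bar x-\mu_0)^\top\Sigma^{-1}(\bar x-\mu_0)\}\,J_n(W),\tag{4}$$

where $J_n(W)=\int(2\pi\sigma^2)^{-k_n}e^{-W/(2\sigma^2)}\,\Pi_n(d\theta)$. The priors still have a centre. It cancels because the grand mean of the $x_i$ has the same predictive law under every partition and is independent of all contrasts.

The proportional model has conditional covariance $\sigma^2I/(\breve gn)$. Theorem 1 recovers the factor $1/n$ from invariance alone. However, the covariance in (3) decreases with $\sigma^2$, and $\sigma^2$ is bounded, so no normal inverse gamma system is origin-free. Comparing (3) for $n=2$ and $n=3$ also gives the following.

COROLLARY 1. *For standard normal errors, a prior that does not depend on cluster size is origin-free only if it is a point mass.*

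### 3.2. A separation measure with no preferred point

Fix $\sigma_0,\lambda,\breve b>0$ and take $\Sigma=\sigma_0^2I$ in (3). Let $\sigma^2=\sigma_0^2/(1+\xi)$, where $\xi>0$ has density

$$Z_n^{-1}\,\xi^{n\lambda-1}(1+\xi)^{-k_n}\exp(-n\breve b\,\xi/\sigma_0^2).\tag{5}$$

Put $\theta_0=(\mu_0,\sigma_0)$. By (4), $m_n/\prod_i f_{\theta_0}(y_i)$ is the expectation of $(1+\xi)^{k_n}\exp\{-\xi W/(2\sigma_0^2)\}$. Hence

$$m_n=\frac{\Gamma(n\lambda)}{Z_n}\Big(\frac{2n\breve b+W}{2\sigma_0^2}\Big)^{-n\lambda}\prod_{i=1}^nf_{\theta_0}(y_i).\tag{6}$$

The last product cancels from all Bayes factors. The constants $Z_n$ can be tabulated in advance, so scoring is as fast as in the conjugate case.

For two clusters write $n_{12}=n_1+n_2$, $\rho_j=n_j/n_{12}$ and $s_j=2\breve b+W_j/n_j$.

COROLLARY 2. *The system (3), (5) is proper and origin-free. Its log Bayes factor for keeping two clusters apart is $n_{12}\lambda\Delta$ plus a function of $(n_1,n_2)$, where*

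$$\Delta=\log\big(\rho_1s_1+\rho_2s_2+\rho_1\rho_2|\bar x_1-\bar x_2|^2\big)-\rho_1\log s_1-\rho_2\log s_2.$$

*This is symmetric and non-negative, and vanishes if and only if $\bar x_1=\bar x_2$ and $W_1/n_1=W_2/n_2$.*

This follows from (6), the identity $W_{12}=W_1+W_2+n_{12}\rho_1\rho_2|\bar x_1-\bar x_2|^2$, and strict concavity of the logarithm.

With $\lambda=\breve a+r/2$, the score (6) is (2) with the term in $|\bar x|^2$ deleted. One cannot achieve this by letting $\breve g\to0$ in the conjugate model. Each cluster there carries a factor $\{\breve g/(1+\breve g)\}^{p/2}$, so in the limit all clusters merge.

### 3.3. Removing the unit as well

When $0<\lambda<(r-p)/2$, the density (5) is proper for every $n$ even with $\breve b=0$.

COROLLARY 3. *For standard normal errors, a system whose Bayes factors are not all identically one is both origin-free and unit-free if and only if it has the form (3), (5) with $\Sigma=\sigma_0^2I$, $\breve b=0$ and $0<\lambda<(r-p)/2$.*

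The proof is in Appendix A.2. For these systems a cluster's score is, up to factors that cancel,

$$\Gamma(k_n)\,W^{-n\lambda}/\Gamma(k_n-n\lambda).$$

This is a familiar score. Put $q=1-2\lambda/r$. Integrate the likelihood against $d\mu\,d\sigma/\sigma$ and divide by the corresponding integral of its $q$th power. The result is the score above times $(q^{rq/2}\pi^{-\lambda})^n$. So the Bayes factors of Corollary 3 are exactly the fractional Bayes factors of O'Hagan (1995) with fraction $q\in(p/r,1)$.

## 4. Other Error Distributions

### 4.1. A characterisation

It is natural to try to combine the priors of section 3 with heavier-tailed errors. We use the following condition.

**(E)** The density $f$ is positive, continuous and bounded, and its characteristic function $\hat f$ does not vanish on any interval.

This holds for Student, Laplace and logistic errors and for all finite normal mixtures. It also holds for the *log-gamma* densities

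$$f(w)\propto\exp(\gamma kw-Ce^{kw}),\qquad \gamma,C>0,\quad k\ne0,\tag{7}$$

which include the Gumbel density.

DEFINITION 2. *The design has a* free level *if there is a non-empty set $T$ of time points such that $\mathbf 1_T\in\mathcal V$ and every vector in $\mathcal V$ is constant on $T$.*

One-way layouts and saturated designs have free levels. A straight line fitted to three or more distinct times has none.

THEOREM 2. *Suppose that $f$ satisfies (E) and $B$ has no zero row. There is an origin-free system with $\Pi_n$ not a point mass for some $n\ge9$ if and only if*

*(a) $f$ is normal, or*

*(b) $f$ is log-gamma and the design has a free level.*

*If such a system is also unit-free, then $f$ is normal. In both statements the bound $9$ can be replaced by $3$ when $\sigma$ is constant under the $\Pi_n$ concerned.*

Necessity is proved in Appendices A.3 and A.4, and uses (1) only for that single value of $n$. Thus with Student, Laplace or logistic errors, an origin-free system must fix in advance the parameters of every cluster of nine or more units.

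The proof has two steps. By (1), translating the data has the same effect on $m_n$ as multiplying every $f_\theta$ by one common function. A mixture observed in three conditionally independent blocks has unique components, so this multiplication must carry almost every $f_\theta$ to a multiple of another member of the model. That gives a functional equation for $\log f$, which we solve.

### 4.2. Sufficiency

In case (a), take $\sigma=1$ and $\mu\sim N(0,I/n)$ on $\mathcal V$. After subtracting the mean of the errors, this is a system of Theorem 1.

In case (b), take $\sigma=1$ and $\mu=-k^{-1}\log(1+\xi)\mathbf 1_T$. Let $\xi>0$ have density proportional to $\xi^{n\lambda-1}(1+\xi)^{-n\gamma|T|}$, where $0<\lambda<\gamma|T|$. The likelihood ratio against $\theta_0=(0,1)$ is $(1+\xi)^{n\gamma|T|}e^{-\xi U}$, with $U=C\sum_i\sum_{t\in T}e^{ky_{it}}$. Hence

$$m_n\propto U^{-n\lambda}\prod_i f_{\theta_0}(y_i).$$

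A translation by $u\in\mathcal V$ multiplies $U$ by the same constant in every cluster, so (1) holds. In neither construction is any $\Pi_n$ a point mass.

### 4.3. Pairs are exceptional

The bound three cannot be lowered. Put $d_1=y_1-y_2$, $d_2=y_2-y_3$ and $d_3=y_3-y_1$ for real $y_j$. Then

$$\int_{-\infty}^\infty\prod_{j=1}^3\operatorname{sech}(y_j-\mu)\,d\mu=\frac\pi2\prod_{j=1}^3\operatorname{sech}(d_j/2).\tag{8}$$

To check this for distinct $y_j$, note that the integrand changes sign under $\mu\mapsto\mu+i\pi$. The residues at $y_j+i\pi/2$ give the value $\pi\sum_j\sinh d_j/\prod_j\sinh d_j$. Since $\sum_jd_j=0$, we have $\sum_j\sinh d_j=4\prod_j\sinh(d_j/2)$, and (8) follows.

Now let $r=p=1$ and $f=\pi^{-1}\operatorname{sech}$, which satisfies (E). Under $\Pi_2$ let $\sigma=1$ and let $\mu$ have density $f$. Let every other $\Pi_n$ be the point mass at $(0,2)$. Setting $y_3=0$ in (8) gives

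$$\frac{m_2(y_1,y_2)}{m_1(y_1)m_1(y_2)}=2\operatorname{sech}\frac{y_1-y_2}2,$$

and the corresponding ratios for other $n$ equal one. This system is origin-free and $\Pi_2$ is not degenerate, although $f$ is neither normal nor log-gamma.

Identity (8) is a star–triangle relation of the kind used in exactly solved lattice models (Baxter, 1982). The preferred point is the third vertex of the triangle, and the two edges that meet it are absorbed by the singleton marginals.

## 5. Conclusions

Bayes factor clustering of Gaussian profiles does not need a preferred point. Theorem 1 lists all the ways of removing it, and Corollary 2 gives one that keeps both a closed form and a separation measure. Under the conditions of Theorem 2, the same is possible for just one other family of errors, and then only for designs with a free level.

The invariance concerns the choice of partition. Posterior inference about $(\mu,\sigma)$ within a cluster still depends on $\mu_0$ and $\Sigma$. Also, as in the proportional model, deleting a unit changes the prior of its cluster, and Corollary 1 shows that this is unavoidable in the Gaussian case. We have not determined whether nine is the smallest valid bound for unknown scale, and we have not listed all origin-free systems for log-gamma errors.

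## Appendix A

Throughout, $L=\log m_1$. Since $m_1$ is integrable and locally bounded away from zero, $L$ is locally integrable. Derivatives of $L$ and of $\log f$ are taken in the sense of distributions.

### A.1. Proof of Theorem 1

*Sufficiency.* Under (3), given $\sigma$, the mean $\bar x$ is $N(\mu_0,\Sigma/n)$ and is independent of the residuals. This gives (4). When $n=1$ and $r=p$, (4) holds with $J_1=1$ by (b). Now

$$\sum_i(x_i-\mu_0)^\top\Sigma^{-1}(x_i-\mu_0)-n(\bar x-\mu_0)^\top\Sigma^{-1}(\bar x-\mu_0)=\sum_i(x_i-\bar x)^\top\Sigma^{-1}(x_i-\bar x).$$

So $m_n/\prod_i m_1(y_i)$ is translation invariant and free of $\mu_0$.

*Necessity.* Suppose that (1) holds for $n=3$ and a given $(\tau,u)$, and put $H(y)=L(\tau y+u)-L(y)$. We claim that almost everywhere

$$H(y)=a+b^\top x+c|y|^2\tag{9}$$

for some constants $a,b,c$.

On the open set $\{W>0\}$, $m_n$ is a finite Laplace transform in $(\sum_i x_i,\sum_i|y_i|^2)$, and so is a smooth positive function of these sums. Therefore $H(y_1)+H(y_2)+H(y_3)$ agrees almost everywhere with a smooth function of the sums. Fixing a suitable pair $y_1\ne y_2$ shows that $H$ has a smooth version, for which the agreement holds throughout $\{W>0\}$. Differentiating gives $\nabla H(y_i)=(b,0)+2cy_i$, where $b$ and $c$ may depend on the data but not on $i$. The equations for $i=1,2$ determine $b$ and $c$. Holding $y_1\ne y_2$ fixed and varying $y_3$ proves (9).

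Now let the system be origin-free, and take $\tau=1$ and $u=sv$ with $0\ne v\in\mathcal V$. The functions (9) form a finite-dimensional space. Dividing by $s$ and letting $s\to0$ therefore gives

$$\partial_vL=a_v+b_v^\top x+c_v|y|^2.$$

Along almost every line parallel to $v$, $L$ is thus a cubic with leading coefficient $c_v|v|^2/3$. Since $e^L$ is integrable along almost every such line, $c_v=0$. Hence $\nabla_xL$ is an affine function of $x$ alone, and $L$ is a quadratic in $x$ plus a function of $z$. By integrability, $m_1$ is a $N(\mu_0,\Sigma)$ density in $x$ times a function of $z$. This proves (b).

Let $nr>p$. By (1) and the sum-of-squares identity above,

$$m_n\exp\{\tfrac n2(\bar x-\mu_0)^\top\Sigma^{-1}(\bar x-\mu_0)\}$$

is translation invariant. It is a continuous function of $(\bar x,W)$ on $\{W>0\}$, so it depends on $W$ alone. Under $m_n$, therefore, $\bar x$ is $N(\mu_0,\Sigma/n)$ and is independent of $W$.

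Compute both sides of $E(e^{i\omega^\top\bar x}W^{is})=E(e^{i\omega^\top\bar x})E(W^{is})$ by conditioning on $\theta$, and cancel the non-zero factor $2^{is}\Gamma(k_n+is)/\Gamma(k_n)$. For all $\omega\in\mathbb R^p$ and $s\in\mathbb R$ we obtain

$$\int\Big\{e^{i\omega^\top\mu-\sigma^2|\omega|^2/(2n)}-e^{i\omega^\top\mu_0-\omega^\top\Sigma\omega/(2n)}\Big\}\sigma^{2is}\,\Pi_n(d\theta)=0.$$

By uniqueness of Fourier transforms in $\log\sigma$, almost surely

$$E(e^{i\omega^\top\mu}\mid\sigma)=\exp\{i\omega^\top\mu_0-\omega^\top(\Sigma-\sigma^2I)\omega/(2n)\},$$

first for rational $\omega$ and then for all $\omega$ by continuity. A characteristic function is bounded, so $\Sigma-\sigma^2I$ is positive semidefinite and (a) follows. ∎

### A.2. Proof of Corollary 3

Sufficiency follows from (6). For necessity, apply Theorem 1. Translating all the priors does not change the Bayes factors, so assume $\mu_0=0$. Equations (1), (4) and (9) with $u=0$ give, whenever $nr>p$,

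$$-\tfrac n2(\tau^2-1)\bar x^\top\Sigma^{-1}\bar x+\log\frac{J_n(\tau^2W)}{J_n(W)}=na_\tau+nb_\tau^\top\bar x+c_\tau(W+n|\bar x|^2).$$

The terms in $\bar x$ force $\Sigma=\sigma_0^2I$ for some $\sigma_0$, with $b_\tau=0$ and $c_\tau=-(\tau^2-1)/(2\sigma_0^2)$. The continuous function $j_n(W)=\log J_n(W)+W/(2\sigma_0^2)$ then satisfies $j_n(\tau^2W)-j_n(W)=na_\tau$. By Cauchy's functional equation, $a_\tau=-2\lambda\log\tau$ for some $\lambda$, and

$$J_n(W)\propto W^{-n\lambda}e^{-W/(2\sigma_0^2)}.$$

Since $\sigma\le\sigma_0$, $j_n$ is non-increasing and $\lambda\ge0$. If $r=p$, Theorem 1(b) gives $a_\tau=0$, so $\lambda=0$. Whenever $\lambda=0$ we have $m_n=\prod_if_{\theta_0}(y_i)$ and all Bayes factors equal one, which is excluded. Hence $r>p$ and $\lambda>0$, and integrability of $m_1$ requires $\lambda<(r-p)/2$.

Thus $m_n$ is the density (6) with $\breve b=0$. As in A.1, the law of $W$ determines $E(\sigma^{2is})$ for all $s$, and so determines the law of $\sigma$. That law is therefore the one given by (5). ∎

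### A.3. Three lemmas

Assume (E). The first lemma uses the transform method of Teicher (1961).

LEMMA 1. *Let $\nu$ be a finite signed measure on $\Theta$ with $\int f_\theta^{\otimes j}\,\nu(d\theta)=0$ almost everywhere. If $j=3$, or if $j=1$ and $\nu$ is carried by a single value of $\sigma$, then $\nu=0$.*

*Proof.* In the second case, Fourier transformation gives $\hat\nu(\omega)\prod_t\hat f(\sigma\omega_t)=0$ for $\omega\in\mathbb R^r$. The product is non-zero on a dense set, so $\nu=0$.

In the first case, write $\nu(d\theta)=\nu_\sigma(d\mu)\,\chi(d\sigma)$ with $\chi$ a finite positive measure. Take the Fourier transform at $(\omega,se_1,-se_1)$, where $e_1$ is the first coordinate vector. Then for all real $s$

$$\int|\hat f(\sigma s)|^2\,\chi_\omega(d\sigma)=0,\qquad\text{where}\quad\chi_\omega(d\sigma)=\hat\nu_\sigma(\omega)\prod_t\hat f(\sigma\omega_t)\,\chi(d\sigma).$$

Let $D$ be the difference of two independent errors. The last equation says that the $\chi_\omega$-mixture of the laws of $\sigma D$ is zero. Integrating $|\cdot|^{is}$ against this mixture gives $E|D|^{is}\int\sigma^{is}\chi_\omega(d\sigma)=0$.

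As $D$ has a bounded density, $E|D|^\zeta$ is analytic for $-1<\operatorname{Re}\zeta<0$, continuous up to the imaginary axis, and not identically zero. By the reflection principle it vanishes on no interval of that axis. Hence $\chi_\omega=0$ for every $\omega$. For $\chi$-almost every $\sigma$, it follows that $\hat\nu_\sigma(\omega)\prod_t\hat f(\sigma\omega_t)$ vanishes for all rational $\omega$, and so for all $\omega$. As before, $\nu_\sigma=0$. ∎

The next lemma adapts the three-way uniqueness argument of Kruskal (1977). Operator versions for latent variable models were given by Hu and Schennach (2008) and Vandermeulen and Scott (2019).

LEMMA 2. *Let $n\ge9$, or let $n\ge3$ with $\sigma$ constant under $\Pi_n$. Suppose that (1) holds for this $n$ and a given $(\tau,u)$. Put $h(y)=\tau^rm_1(\tau y+u)/m_1(y)$ and $c(\theta)=\int hf_\theta\,dy$. Then $\int c^n\,d\Pi_n=1$, and for $\Pi_n$-almost every $\theta$ there is $\theta'\in\Theta$ with $hf_\theta=c(\theta)f_{\theta'}$ almost everywhere.*

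*Proof.* Let $\Pi'$ be the image of $\Pi_n$ under $(\mu,\sigma)\mapsto((\mu-u)/\tau,\sigma/\tau)$. Equation (1) reads

$$\int f_\theta^{\otimes n}\,d\Pi'=\int(hf_\theta)^{\otimes n}\,d\Pi_n.$$

Integrating over the data gives $\int c^n\,d\Pi_n=1$. So $\Pi''=c^n\Pi_n$ is a probability measure equivalent to $\Pi_n$. With $g_\theta=hf_\theta/c(\theta)$,

$$\int f_\theta^{\otimes n}\,d\Pi'=\int g_\theta^{\otimes n}\,d\Pi''.\tag{10}$$

Let $j=3$, or $j=1$ in the fixed-scale case, so that $n\ge3j$. For a bounded measurable function $\psi$ of $j$ profiles, put $P\psi(\theta)=\int\psi f_\theta^{\otimes j}$ and $Q\psi(\theta)=\int\psi g_\theta^{\otimes j}$.

If $\phi\in L^2(\Pi')$ is orthogonal to every $P\psi$, then Lemma 1 applied to $\phi\Pi'$ gives $\phi=0$. If $\phi\in L^2(\Pi'')$ is orthogonal to every $Q\psi$, then, since $h>0$ almost everywhere, Lemma 1 applied to $\phi c^{-j}\Pi''$ gives $\phi=0$. This last measure is finite because $\int c^{-2j}d\Pi''=\int c^{n-2j}d\Pi_n\le1$. So $P$ and $Q$ both have dense range.

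Equation (10), tested on two blocks of $j$ profiles, shows that $P\psi\mapsto Q\psi$ preserves inner products. It therefore extends to a unitary map $\mathcal U:L^2(\Pi')\to L^2(\Pi'')$ with $\mathcal U1=1$. Tested on three blocks, (10) shows that $\mathcal U$ carries multiplication by $P\psi$ to multiplication by $Q\psi$. Applying such multiplications repeatedly to $1$ gives

$$\int\prod_{l=1}^NP\psi_l\,d\Pi'=\int\prod_{l=1}^NQ\psi_l\,d\Pi''$$

for every $N$ and all $\psi_1,\ldots,\psi_N$.

Choose a sequence $(\psi_l)$ of bounded continuous functions of one profile that determines probability measures. The random sequences $(P\psi_l)$ under $\Pi'$ and $(Q\psi_l)$ under $\Pi''$ have bounded entries and the same mixed moments, so they have the same law. The first lies in a continuous image of $\Theta$, which is $\sigma$-compact and hence Borel. The second therefore lies in that image almost surely, which means that $g_\theta=f_{\theta'}$ for some $\theta'$. ∎

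Now put $\ell=\log f$, $S=\ell'$ and $S_{\alpha,\beta}(y)=\alpha S(\alpha y+\beta)$ for $\alpha>0$ and $\beta\in\mathbb R$.

LEMMA 3. *Suppose that $f$ is not normal. Let $g$ be a distribution on $\mathbb R$ such that, for almost every real $u$,*

$$F_u(y)=S(y)+g(y+u)-g(y)$$

*equals some $S_{\alpha,\beta}$. Then $g'=AS'$ for a constant $A$. Unless $f$ is log-gamma, $A\in\{0,1\}$.*

*Proof. Step 1: differentiating in $u$.* Write $w=\alpha y+\beta$. The derivatives of $S_{\alpha,\beta}$ in $\alpha$ and $\beta$ are $\partial_y\{yS(w)\}$ and $\partial_y\{S(w)\}$. If these were linearly dependent, $(aw+b)S(w)$ would be constant for some $(a,b)\ne0$. Since $\ell$ is continuous it can have no logarithmic singularity, so it would be affine. This is impossible for a density.

Each $(\alpha,\beta)$ thus has a neighbourhood on which the pairings of $S_{\alpha,\beta}$ with two test functions are smooth coordinates. Countably many such neighbourhoods cover the half-plane, so one of them represents $F_u$ for an uncountable set $E_0$ of values of $u$. The pairings of $F_u$ are smooth in $u$. Inverting the coordinates gives smooth functions $\alpha(u),\beta(u)$, on an open set containing $E_0$, with $F_u=S_{\alpha(u),\beta(u)}$ on $E_0$.

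Let $E$ be the set of condensation points of $E_0$ that lie in $E_0$. It is non-empty and has no isolated point. A smooth function vanishing on $E$ has all its derivatives zero there, so we may differentiate the identity at any $u\in E$.

Use dots for $u$-derivatives, and put $\eta=\dot\alpha y+\dot\beta$ and $\bar g=S-g$. One derivative gives $g'(y+u)=\partial_y\{\eta S(w)\}$. Hence, for a constant $c_1$,

$$g(y+u)=\eta S(w)+c_1,\qquad\bar g(y)=(\alpha-\eta)S(w)-c_1.\tag{11}$$

Two derivatives give $g''(y+u)=\partial_y\{\dot\eta S(w)+\eta^2S'(w)\}$. Comparing with (11), for a constant $c_2$,

$$\eta(\eta-\alpha)S'(w)+(\dot\eta-\dot\alpha)S(w)=c_2.\tag{12}$$

*Step 2: $\dot\alpha=0$ on $E$.* Otherwise $\dot\alpha\ne0$ at infinitely many points of $E$. At each of these, the leading coefficient of (12) is a quadratic with two distinct real zeros, and $S$ is analytic away from them. By (11), $g$ and $\bar g$ are analytic outside finite sets. We can therefore choose such a $u$ for which $g(\cdot+u)$ and $\bar g$ have no singular point in common.

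Let $y_0$ be the zero of $\eta$. If $\bar g$ is analytic at $y_0$, then so is $S(w)$, by (11). If not, $g(\cdot+u)$ is analytic there, and hence so is $(y-y_0)S(w)$. Then $S(w)$ is an analytic function plus multiples of the principal value of $(y-y_0)^{-1}$ and of a point mass at $y_0$. Continuity of $\ell$ excludes both extra terms. The same argument, with $g$ and $\bar g$ interchanged, applies at the zero of $\alpha-\eta$. So $S$ is analytic on $\mathbb R$.

Equation (12) has no singular point off the real line, so $S$ continues to both half-planes and is entire. It also gives $|S'(w)|\le K(1+|S(w)|)/|w|$ for large complex $w$. By Gronwall's inequality along rays, $S$ has polynomial growth, and so is a non-zero polynomial of some degree $d$.

By (11), $g$ has degree $d+1$. The coefficient of $y^d$ in $F_v$ is then a non-constant affine function of $v$, and changes sign. But that coefficient has the same sign in every $S_{\alpha,\beta}$. This contradicts the hypothesis.

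*Step 3: the remaining cases.* We now have $\dot\alpha=\ddot\alpha=0$ on $E$. Fix $u\in E$, so that $\eta$ and $\dot\eta$ are constants. If $\eta=0$, (11) gives $g'=0$. If $\eta=\alpha$, it gives $g'=S'$.

Otherwise (12) says that $S'-kS$ is constant for some $k$. Since $f$ is not normal, $k\ne0$ and $S'$ is a non-zero multiple of $e^{kw}$. Integrability of $f$ then gives the form (7). By (11), $g'(y)$ and $\bar g'(y)$ are both multiples of $e^{k\alpha y}$. So is their non-zero sum $S'(y)$, and therefore $g'=AS'$. ∎

### A.4. Proof of Theorem 2

Sufficiency was shown in section 4.2. Suppose that $f$ is not normal, that $n$ is as in Lemma 2, that $\Pi_n$ is not a point mass, and that (1) holds with $\tau=1$ for all $u\in\mathcal V$. Write $\ell_\theta=\log f_\theta$, $H_u=L(\cdot+u)-L$, and $\partial_t$ for the derivative in the $t$th coordinate.

*Step 1: reduction to one coordinate.* By Lemma 2, for each $u$ and almost every $\theta$,

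$$\nabla(\ell_\theta+H_u)=\nabla\ell_{\theta'}\quad\text{for some }\theta'\in\Theta.\tag{13}$$

The pairs $(\theta,u)$ satisfying (13) are the projection of a closed set of triples, so they form a $\sigma$-compact set. By Fubini's theorem, almost every $\theta$ is *good*, meaning that (13) holds for almost every $u\in\mathcal V$.

Equation (13) also shows that $\partial_tH_u$ depends only on $y_t$, for every $u$. Hence so does $\partial_v\partial_tL$, for every $v\in\mathcal V$.

Fix a good $\theta$. Since $B$ has no zero row, almost every $v\in\mathcal V$ has no zero coordinate and satisfies (13) with $u=sv$ for almost every $s$. For such a $v$ and a given $t$, put $w=(y_t-\mu_t)/\sigma$ and choose $g$ with $\partial_v\partial_tL=v_t\sigma^{-2}g'(w)$. Then

$$\sigma\,\partial_t(\ell_\theta+H_{sv})=S(w)+g(w+sv_t/\sigma)-g(w).$$

Lemma 3 applies and gives

$$\partial_v\partial_tL=A_tv_t\,\partial_t^2\ell_\theta.\tag{14}$$

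To see that $A_t$ does not depend on $v$, differentiate (14) in a second such direction, exchange the two directions, and use $S''\ne0$. By linearity, (14) then holds for all $v\in\mathcal V$. Integrating it gives

$$\partial_tH_u(y)=A_t\{\partial_t\ell_\theta(y+u)-\partial_t\ell_\theta(y)\},\qquad u\in\mathcal V.\tag{15}$$

Let $A=A(\theta)$ be the diagonal matrix with entries $A_t$.

*Step 2: if every $A_t\in\{0,1\}$, then $A=I$.* In this case (13) and (15) give $f_\theta(\cdot+Au)=f_{\theta'}$ for almost every $u\in\mathcal V$. Location and scale are identifiable, so $\mu-Au=\mu'$, and hence $A\mathcal V\subseteq\mathcal V$.

If $A\ne I$, the absence of zero rows gives a non-zero $v\in(I-A)\mathcal V\subseteq\mathcal V$, and $Av=0$. By (14), $\partial_vL$ is constant. Then $m_1$ is exponential along almost every line parallel to $v$, and so is not integrable. Thus $A=I$.

*Step 3: $A(\theta)=I$ cannot hold almost surely.* Suppose that it does. By (15), $e^{H_u}f_\theta=c_u(\theta)f_\theta(\cdot+u)$, where $c_u$ is the function $c$ of Lemma 2. Equation (1) becomes $\int f_\theta^{\otimes n}(1-c_u^n)\,d\Pi_n=0$. Integrating out the surplus profiles and applying Lemma 1 gives $c_u=1$ almost surely.

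Let $u$ run through a basis of $\mathcal V$. For any $\theta_1,\theta_2$ in a set of full measure, $\ell_{\theta_1}-\ell_{\theta_2}$ is then unchanged by these translations. By (14) it is also affine. So it equals $\kappa^\top y$ plus a constant, with $\kappa\perp\mathcal V$.

If $\sigma_1\ne\sigma_2$, the first coordinate shows that $\ell(w)-\ell(\rho w+\beta)$ is affine for some $\rho\in(0,1)$ and some $\beta$. About the fixed point $w_*$ of $w\mapsto\rho w+\beta$, this reads $\ell(w_*+s)-\ell(w_*+\rho s)=as$. Summing over $s,\rho s,\rho^2s,\ldots$ shows that $\ell$ is affine, which is impossible. So $\sigma_1=\sigma_2$.

The $t$th marginal of $f_{\theta_1}$ is now both the translate of that of $f_{\theta_2}$ by $\mu_{1t}-\mu_{2t}$ and its exponential tilt by $\kappa_t$. A non-zero tilt strictly moves the median of a positive density in the direction of the tilt, so these two numbers have the same sign. Since $\kappa^\top(\mu_1-\mu_2)=0$, we obtain $\mu_1=\mu_2$. Thus $\Pi_n$ is a point mass, a contradiction.

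*Step 4: the error law and the design.* By steps 2 and 3, every set of full measure contains a good $\theta$ for which some diagonal entry $a$ of $A$ is neither $0$ nor $1$. Fix such a $\theta$. By Lemma 3, $f$ is log-gamma, so

$$\partial_t^2\ell_\theta=-Ck_*^2\exp\{k_*(y_t-\mu_t)\},\qquad k_*=k/\sigma.$$

Differentiating (13) and (15) gives $\sigma'=\sigma$ and

$$k_*(\mu_t-\mu'_t)=\log\{1+A_t(e^{k_*u_t}-1)\}.$$

So the vector with entries $\log\{1+A_t(e^{u_t}-1)\}$ lies in $\mathcal V$ for almost all $u\in\mathcal V$, and by continuity for all small $u\in\mathcal V$. Its first two Taylor terms show that

$$Au\in\mathcal V\quad\text{and}\quad\big(A_t(1-A_t)u_t^2\big)_{t}\in\mathcal V\qquad\text{for all }u\in\mathcal V.$$

Let $M$ be the coordinate projection onto $\{t:A_t=a\}$. It is a polynomial in $A$, so $M\mathcal V\subseteq\mathcal V$. The space $M\mathcal V$ is non-zero. It is closed under coordinatewise squares, and hence under products. A non-zero subalgebra of $\mathbb R^r$ is spanned by the indicators of disjoint non-empty sets; let $T$ be one of these. Then $\mathbf 1_T\in\mathcal V$. Every $v\in\mathcal V$ agrees with $Mv$ on $T$, and so is constant there. The design therefore has a free level.

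*Step 5: changes of unit.* Suppose that the system is also unit-free. Choose $\theta$ in step 4 so that the conclusion of Lemma 2 also holds for $(\tau,u)=(2,0)$. Then $\ell_\theta(y)+L(2y)-L(y)$ equals some $\ell_{\theta'}(y)$ plus a constant. Apply $\partial_v\partial_t$, where $A_t=a$ and $v_t\ne0$. By (14),

$$(1-a)(\partial_t^2\ell_\theta)(y)+4a\,(\partial_t^2\ell_\theta)(2y)=(\partial_t^2\ell_{\theta'})(y).$$

The left side is a sum of two distinct exponentials in $y_t$ with non-zero coefficients, while the right side is a single exponential. This contradiction shows that $f$ must be normal. ∎
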